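\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\sU}{\mathscr U}
\newcommand{\sK}{\mathscr K}
\newcommand{\sM}{\mathscr M}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\sx}{\mathsf x}
\newcommand{\sh}{\mathsf h}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{\bf A Sharp Threshold for Current State Feedback\\ in Linear Quadratic Control of Singular Volterra Equations with Fractional Noise}
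\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We ask when the optimal value of a linear quadratic problem for a Volterra equation with kernel $(t-s)^{\beta-1}$, $0<\beta<1$, can be approached by Lipschitz feedbacks $u(t)=\kappa(t,X(t))$ of the current state alone. Let the coefficients $A,B$ and the positive definite weights be constant, with $B$ injective. Let the noise be a Riemann--Liouville fractional Brownian motion of index $H\in(0,1)$ that acts in every actuated direction, and only there if the input is scalar. We prove that the optimal value can be approached if and only if $H>\beta$ and $\rank(B,AB)\ge2$. In that case every square integrable adapted control is a limit of such feedback controls, although none of them is optimal and affine feedbacks leave a positive gap. For $H\le\beta$, the critical case included, the controls that are Borel functions of the current state form a closed set. The density and closedness theorems also have versions for time-dependent coefficients.

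\section{Introduction.}

Fix $T>0$ and $0<\beta<1$. The system studied in this paper is the singular Volterra integral equation
\begin{equation}\label{state}
X(t)=\varphi(t)+\int_0^t\frac{A(t,s)X(s)+B(t,s)u(s)}{(t-s)^{1-\beta}}\,ds,\qquad t\in[0,T].
\end{equation}
The state $X$ has values in $\R^n$, the control $u$ has values in $\R^m$, and $A,B$ are deterministic. The free term $\varphi$ is a continuous process adapted to a filtration $\F=(\cF_t)$. Controls belong to the Hilbert space $\sU=L^2_\F(0,T;\R^m)$ of square integrable progressively measurable processes. Given positive definite matrices $Q$ and $R$, the cost is
\begin{equation}\label{cost}
J(u)=\E\int_0^T\big(\langle QX(t),X(t)\rangle+\langle Ru(t),u(t)\rangle\big)dt.
\end{equation}
Let $\sK$ be the set of Borel maps $\kappa:[0,T]\times\R^n\to\R^m$ that are Lipschitz in $x$, uniformly in $t$, and have $\kappa(\cdot,0)$ bounded. We call them \emph{current state feedbacks}. Inserting $u(t)=\kappa(t,X(t))$ in \eqref{state} determines a unique control $u^\kappa\in\sU$. We compare two problems.

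\medskip
\noindent{\bf Problem (P).} Minimize $J(u)$ over $u\in\sU$.

\smallskip
\noindent{\bf Problem (P$_0$).} Minimize $J(u^\kappa)$ over $\kappa\in\sK$.
\medskip

Denote their values by $\bar J\le J_0$. The difference is the cost of operating the system without memory. For a single known free term it is zero, because the optimal control is then a function of time. This is why we let $\varphi$ be random.

For a differential equation driven by white noise, the Riccati feedback gives $J_0=\bar J$. For Volterra equations the known optimal feedbacks use a whole function as their argument. Pritchard--You \cite{PY} obtained such a causal feedback for continuous kernels. Han--Lin--Yong \cite{HLY}, whose paper is our starting point, obtained one for the deterministic equation \eqref{state} with $\beta>\frac12$. They note that the Riccati method gives no law in terms of the current state, and they regard the causal representation as the best available. Stochastic versions are due to Abi Jaber--Miller--Pham \cite{AMP}, Wang--Yong--Zhou \cite{WYZ} and Hamaguchi--Wang \cite{HW}. The last two papers also find current state representations in special cases where the control is absent from the drift. For differential equations with fractional noise, Duncan--Pasik-Duncan \cite{DP} found an optimal control containing a prediction of the noise, and Hu--Zhou \cite{HZ} optimized over linear feedbacks. Markovian policies are commonly described as suboptimal for such noise; see for instance \cite{Hog}.

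These results do not decide whether $J_0>\bar J$. The optimal control may need memory and still be a limit of controls that do not. We show that both possibilities occur, and we locate the boundary between them. Let $A,B$ be constant, let $W$ be a $d$-dimensional Brownian motion generating $\F$, and let
\begin{equation}\label{noise}
\varphi(t)=x_0+\Sigma\int_0^t(t-r)^{H-\frac12}dW(r),\qquad 0<H<1.
\end{equation}
Assume that $B$ and $\Sigma$ are injective, that $\ran B\subseteq\ran\Sigma$, and that $d=1$ if $m=1$. This covers every pair $(A,B)$ with $B$ injective and noise entering through the actuators. For $m\ge2$ it also covers nondegenerate noise. Our main result, Theorem \ref{main}, states that for all $x_0,Q,R$,
\begin{equation}\label{criterion}
J_0=\bar J\qquad\Longleftrightarrow\qquad H>\beta\ \text{ and }\ \rank(B,AB)\ge2.
\end{equation}
Thus, with a Brownian free term and two inputs, the current state suffices exactly when $\beta<\frac12$. For the fractional equation driven by white noise, where $H=\beta-\frac12>0$, it never suffices. The value $\bar J$ is never attained in $\sK$, and affine feedbacks never approach it.

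The criterion comes from three results. First, if the right side of \eqref{criterion} holds, the controls $u^\kappa$ are dense in $\sU$. For $m\ge2$ we prove this for $C^1$ coefficients with $B(t,t)$ injective, and for any free term that generates $\F$, starts at a fixed point and has H\"older paths of order greater than $\beta$. Second, if $H\le\beta$, the Borel functions of the current state form a closed subset of $\sU$. For nondegenerate noise this needs only bounded measurable coefficients. Third, if $\rank(B,AB)=1$, a restriction on the crossing of trajectories keeps the optimal control out of reach for every $H$.

The proofs use several earlier ideas. That a control can carry information, and that nonlinear laws can then beat affine ones, is the lesson of Witsenhausen's example \cite{Wit}. Encoding information in arbitrarily small changes of a control goes back to Bismut \cite{Bis} and Sandell--Athans \cite{SA}, and Sahai--Mitter \cite{SM} signal through the plant itself. In our setting the code must survive a disturbance that acts at every instant, and it must be read and rewritten by one static map. We use relays for this, as in sliding mode control \cite{Utk}, and the step that we add is to split a relay into smaller ones that move apart. For closedness, we freeze the drift on a short interval in the manner of Fournier--Printems \cite{FP} and Debussche--Romito \cite{DR}. The principle that absolute continuity makes information constraints stable under limits is familiar from Milgrom--Weber \cite{MW}. To reach $H=\beta$ we change the measure on all dyadic scales at once, and bound the entropy by a Hardy inequality.

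Section 2 collects facts about the state equation. Section 3 shows that the optimal control is not a function of the current state. Sections 4 and 5 prove density and closedness. Section 6 treats rank one and completes the proof of \eqref{criterion}.

\section{Preliminary Results.}

We write $\Delta=\{(t,s):0\le s<t\le T\}$, $\E_s=\E[\,\cdot\mid\cF_s]$, and
$$(\cI f)(t)=\int_0^t(t-s)^{\beta-1}f(s)\,ds,\qquad c_\beta=\frac{\sin\pi\beta}{\pi}.$$
Filtrations are augmented, and $K$ is a constant that may change between lines. The following hypothesis is always in force.

\medskip
{\bf(A1)} $A$ and $B$ are bounded and measurable on $\Delta$, and $\varphi$ is a continuous process in $L^2_\F(0,T;\R^n)$.
\medskip

By the variation of constants formula \cite[Theorem 2.3]{HLY}, applied to each path, the solution of \eqref{state} is
\begin{equation}\label{voc}
X=\psi+\Theta u,\qquad(\Theta u)(t)=\int_0^t\Psi(t,s)u(s)\,ds,\qquad|\Psi(t,s)|\le K(t-s)^{\beta-1},
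\end{equation}
where $\psi$ is the solution for $u=0$. In the norms of $C$ and $L^2$ with weight $e^{-\lambda t}$, the operator $\cI$ has norm $O(\lambda^{-\beta})$. Hence the closed loop equation of $\kappa\in\sK$ has a unique solution $X^\kappa$, which is continuous and adapted, and
\begin{equation}\label{stab}
\|u^{\kappa'}-u^\kappa\|_\sU\le K\|(\kappa'-\kappa)(\cdot,X^\kappa)\|_\sU.
\end{equation}
Here $K$ depends on $\kappa'$ only through its Lipschitz constant. We also use the larger class
$$\sM=\big\{u\in\sU:\ u(t)=\kappa(t,X(t))\ \ dt\times d\mathbb P\text{-a.e. for some Borel }\kappa,\text{ where }X=\psi+\Theta u\big\}.$$

The first lemma contains a maximum principle and a formula for restarting the equation. Both are classical in substance.

\begin{lemma}\label{max}
Let $f\in L^\infty(0,T;\R)$ and $z=\cI f$.

{\rm(i)} If $t>0$ and $f<0$ a.e.\ on a left neighborhood of $t$, then $z(t)<\max_{[0,t]}z$.

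{\rm(ii)} For $0<\sigma<t$,
$$z(t)=z(\sigma)+\int_\sigma^t\frac{f(s)-(P_\sigma f)(s)}{(t-s)^{1-\beta}}\,ds,\qquad
(P_\sigma f)(s)=c_\beta\int_0^{\sigma/(s-\sigma)}\frac{f(\sigma-(s-\sigma)y)}{y^{1-\beta}(1+y)}\,dy.$$
\end{lemma}

\begin{proof}
Euler's Beta integral gives, for $x,b>0$,
\begin{equation}\label{euler}
c_\beta\int_0^x\frac{b^\beta\,dy}{(x-y)^{1-\beta}y^\beta(y+b)}=(x+b)^{\beta-1}.
\end{equation}
Apply this with $x=\sigma-s$ and $b=t-\sigma$. By Fubini's theorem,
$$z(t)=\int_\sigma^t\frac{f(s)\,ds}{(t-s)^{1-\beta}}+c_\beta\int_0^\sigma\frac{(t-\sigma)^\beta z(r)\,dr}{(\sigma-r)^\beta(t-r)}.$$
The last kernel is positive and has mass at most one, and $z(0)=0$. So the last term is at most $\max_{[0,\sigma]}z$, and (i) follows by taking $\sigma$ near $t$. Next, \eqref{euler} and $\frac y{y+b}=1-\frac b{y+b}$ give
$$c_\beta\int_0^x\frac{b^{\beta-1}y^{1-\beta}\,dy}{(x-y)^{1-\beta}(y+b)}=b^{\beta-1}-(x+b)^{\beta-1}.$$
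Take $x=t-\sigma$ and $b=\sigma-r$, and integrate against $f(r)$ over $(0,\sigma)$. This yields (ii).
\end{proof}

The setting of the main result is the following.

\medskip
{\bf(A2)} $A$ and $B$ are constant, $\varphi$ is given by \eqref{noise}, and $\F$ is generated by $W$. The matrices $B$ and $\Sigma$ are injective, and $\ran B\subseteq\ran\Sigma$.
\medskip

Under (A2) we put $a=H-\frac12$. Summing the Neumann series gives
\begin{equation}\label{const}
\begin{gathered}
X(t)=\E\psi(t)+\int_0^tk(t-r)\,dW(r)+\int_0^t\Psi(t-s)u(s)\,ds,\\
k(t)=\sum_{j\ge0}c_jt^{a+j\beta}A^j\Sigma,\qquad\Psi(t)=\sum_{j\ge0}c_j't^{(j+1)\beta-1}A^jB,
\end{gathered}
\end{equation}
with $c_j=\Gamma(\beta)^j\Gamma(a+1)/\Gamma(a+1+j\beta)$ and $c_j'=\Gamma(\beta)^{j+1}/\Gamma(j\beta+\beta)$. Let $V_j=\sum_{i\le j}\ran(A^i\Sigma)$, $V_{-1}=\{0\}$ and $V=V_{n-1}$. Let $\pi_j$ be the orthogonal projection onto $V_j\ominus V_{j-1}$. For every control, $X-\E\psi$ takes values in $V$. Moreover
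\begin{equation}\label{flag}
\pi_jA^i\Sigma=0\ \text{ and }\ \pi_jA^iB=0\quad(i<j),\qquad\ran(\pi_jA^j\Sigma)=\ran\pi_j.
\end{equation}
Distinct powers are linearly independent, so
\begin{equation}\label{gram}
\int_{1/2}^1k_*(\rho)k_*(\rho)^\top d\rho\ \text{ is positive definite on }V,\qquad
k_*(\rho)=\sum_{j<n}c_j\rho^{a+j\beta}\pi_jA^j\Sigma.
\end{equation}

\section{Open-loop Optimal Control.}

The functional $J$ is continuous, quadratic and uniformly convex on $\sU$. It has a unique minimizer $\bar u$, with state $\bar X$, and $J(u)-\bar J$ is comparable to $\|u-\bar u\|_\sU^2$. Therefore
\begin{equation}\label{closure}
\text{the infimum of $J$ over a subset of $\sU$ equals $\bar J$ if and only if its closure contains $\bar u$.}
\end{equation}

Assume (A2). Write $u(t)=\E u(t)+\int_0^t\zeta(t,r)dW(r)$. By \eqref{const} and It\^o's isometry, $J(u)$ is the cost of the means plus $\E\int_0^TJ_r(\zeta(\cdot,r))dr$. Here $J_r$ is the deterministic cost on $[r,T]$ for the matrix free term $(t-r)^a\Sigma$, summed over its columns. Minimizing for each $r$ gives
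\begin{equation}\label{opt}
\bar u(t)=\E\bar u(t)+\int_0^th(t,r)\,dW(r),\qquad\bar X(t)=\E\bar X(t)+\int_0^tx(t,r)\,dW(r),
\end{equation}
where $(x(\cdot,r),h(\cdot,r))$ is the unique $L^2$ solution of the optimality system
\begin{equation}\label{system}
x(t,r)=k(t-r)+\int_r^t\Psi(t-s)h(s,r)\,ds,\qquad h(t,r)=-R^{-1}\int_t^T\Psi(s-t)^\top Qx(s,r)\,ds.
\end{equation}

We examine \eqref{system} near the terminal time. For $0<L<T/2$, put
\begin{equation}\label{scale}
\e=L^\beta,\quad t=T-L+L\theta,\quad r=T-L-L\rho,\quad x(t,r)=L^a\sx(\theta,\rho),\quad h(t,r)=L^a\sh(\theta,\rho).
\end{equation}
Let $k_\e,\Psi_\e$ be the kernels in \eqref{const} with $A$ replaced by $\e A$. Then
\begin{equation}\label{scaled}
\begin{aligned}
\sx(\theta,\rho)&=k_\e(\theta+\rho)+\e\int_{-\rho}^\theta\Psi_\e(\theta-s)\sh(s,\rho)\,ds,\\
\sh(\theta,\rho)&=-\e R^{-1}\int_\theta^1\Psi_\e(s-\theta)^\top Q\sx(s,\rho)\,ds.
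\end{aligned}
\end{equation}
Consider the Banach space of continuous functions on $\{-1\le-\rho<\theta\le1\}$ that are bounded by a multiple of $(\theta+\rho)^{\min(a,0)}$. Both integral operators are bounded on it and depend analytically on $\e$. Its elements are square integrable in $\theta$. Hence, for small $\e$, the functions $\sx$ and $\sh=\sum_{i\ge1}\e^i\sh_i$ are convergent power series in this space. With $D=R^{-1}B^\top Q$,
\begin{equation}\label{first}
\sx=(\theta+\rho)^a\Sigma+O(\e),\qquad\sh_1(\theta,\rho)=-D\Sigma\int_\theta^1(s-\theta)^{\beta-1}(s+\rho)^ads.
\end{equation}
The matrix $DB$ is invertible. Since $\ran B\subseteq\ran\Sigma$, both $D\Sigma$ and $DBD\Sigma$ are nonzero.

For $p,q>0$ let $F_{p,q}(\rho)=\int_0^1s^{p-1}(s+\rho)^{q-1}ds$. It satisfies $(\rho^{1-p-q}F_{p,q})'=-\rho^{-p-q}(1+\rho)^{q-1}$. So there are constants $c,c'$ with
\begin{equation}\label{F}
F_{p,q}(\rho)=\rho^{p+q-1}(c+c'\log\rho)+\sum_{l\ge0,\ l\ne p+q-1}\binom{q-1}{l}\frac{\rho^l}{p+q-1-l},\qquad0<\rho<1.
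\end{equation}
The coefficients of such an expansion are determined by the behavior of its sum as $\rho\to0$.

\begin{theorem}\label{nonmarkov}
Let {\rm(A2)} hold, and let $t=T-L$ with $L>0$ sufficiently small. Then $\Cov\bar X(t)$ is positive definite on $V$, and no matrix $\Xi$ satisfies $h(t,r)=\Xi x(t,r)$ for a.e.\ $r\in(t-L,t)$. Consequently $\bar u\notin\sM$.
\end{theorem}

\begin{proof}
We work at $\theta=0$ with $\rho\in[\frac12,1]$. Put $\tilde\sx(\rho)=\sum_j\e^{-j}\pi_j\sx(0,\rho)$ and $\tilde k_\e=\sum_j\e^{-j}\pi_jk_\e$. By \eqref{flag} and \eqref{scaled}, these are power series in $\e$, and
\begin{equation}\label{xtilde}
\tilde k_\e=k_*+O(\e),\qquad\tilde\sx=\tilde k_\e+\e^2y+O(\e^3),\qquad\pi_0y(\rho)=B\int_{-\rho}^0(-s)^{\beta-1}\sh_1(s,\rho)\,ds.
\end{equation}
By \eqref{gram}, $\int_{1/2}^1\tilde\sx\tilde\sx^\top$ is uniformly positive definite on $V$ for small $\e$. This proves the first assertion.

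Suppose that $\sh(0,\cdot)=\Xi_\e\tilde\sx$ along a sequence $\e\to0$. On $V$ we then have
$$\Xi_\e=\Big(\int_{1/2}^1\sh(0,\cdot)\tilde\sx^\top\Big)\Big(\int_{1/2}^1\tilde\sx\tilde\sx^\top\Big)^{-1}=\e\Xi^1+O(\e^2)$$
for a fixed matrix $\Xi^1$. The terms of first order give
\begin{equation}\label{order1}
-D\Sigma\,F_{\beta,a+1}(\rho)=\Xi^1k_*(\rho).
\end{equation}
By analyticity this extends to $0<\rho<1$. If $a\ne0$, the expansion \eqref{F} of the left side has infinitely many nonzero terms, while the right side has finitely many. This is a contradiction.

Let $a=0$. Then $\sh_1=-D\Sigma(1-\theta)^\beta/\beta$, and \eqref{order1} forces $\Xi^1=-D\pi_0/\beta$ on $V$. Let $\mathcal P$ be the finite dimensional space of matrix combinations of $\rho^{j\beta}$, $0\le j\le n+1$. By \eqref{xtilde}, $\Xi_\e\tilde\sx=\e^3\Xi^1y+O(\e^4)$ modulo $\mathcal P$. Comparing powers of $\e$ in the quotient space gives $\sh_3(0,\cdot)-\Xi^1y\in\mathcal P$. Set
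$$\omega(s,\rho)=\frac1\beta\int_{-\rho}^s(s-r)^{\beta-1}(1-r)^\beta dr.$$
From \eqref{scaled},
$$\sx(s,\rho)=\Sigma+\e c_1(s+\rho)^\beta A\Sigma+\e^2\big[c_2(s+\rho)^{2\beta}A^2\Sigma-BD\Sigma\,\omega(s,\rho)\big]+O(\e^3).$$
Hence, with constant matrices $C_i$,
$$\sh_3(0,\rho)-\Xi^1y(\rho)=DBD\Sigma\Big[\int_0^1s^{\beta-1}\omega(s,\rho)\,ds-\frac{\omega(0,\rho)}\beta\Big]+C_1F_{\beta,2\beta+1}(\rho)+C_2F_{2\beta,\beta+1}(\rho)+C_3.$$
Differentiating in $\rho$, we find that
$$\frac{DBD\Sigma}\beta(1+\rho)^\beta\Big[F_{\beta,\beta}(\rho)-\frac{\rho^{\beta-1}}\beta\Big]+2\beta C_1F_{\beta,2\beta}(\rho)+\beta C_2F_{2\beta,\beta}(\rho)$$
is a finite sum of powers on $[\frac12,1]$, and hence on $(0,1)$. The product $(1+\rho)^\beta\rho^{\beta-1}$ contains every power $\rho^{\beta-1+l}$, $l\ge0$. By \eqref{F}, all but finitely many of the other terms have exponents in $\mathbb Z\cup(2\beta+\mathbb Z)$, which does not meet $\beta+\mathbb Z$. This is again a contradiction.

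Finally, $(\bar u(t),\bar X(t))$ is Gaussian. If $\bar u(t)$ were a Borel function of $\bar X(t)$, it would equal $\E[\bar u(t)\mid\bar X(t)]$, which is affine. By \eqref{opt}, this would give $h(t,\cdot)=\Xi x(t,\cdot)$.
\end{proof}

\begin{corollary}\label{affine}
Under {\rm(A2)}, the infimum of $J(u^\kappa)$ over those $\kappa\in\sK$ that are affine in $x$ is greater than $\bar J$.
\end{corollary}

\begin{proof}
Otherwise \eqref{closure} gives controls $u_\nu=\Xi_\nu X_\nu+b_\nu$ converging to $\bar u$. Along a subsequence, $(u_\nu(t),X_\nu(t))\to(\bar u(t),\bar X(t))$ in $L^2(\Omega)$ for a.e.\ $t$. For such $t$ near $T$, the matrices $\Xi_\nu(t)|_V=\Cov(u_\nu(t),X_\nu(t))(\Cov X_\nu(t)|_V)^{-1}$ converge. Then $\bar u(t)$ is affine in $\bar X(t)$, contrary to Theorem \ref{nonmarkov}.
\end{proof}

\section{Approximation by Current State Feedback.}

In this section the free term need not be Gaussian, and $|\cdot|$ is the maximum norm. We use the following hypotheses.

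\medskip
{\bf(A3)} $A,B\in C^1(\bar\Delta)$, and $B(t,t)$ is injective for every $t$. The process $\varphi$ generates $\F$, its initial value is deterministic, and its paths are H\"older continuous of some order greater than $\beta$.

\medskip
{\bf(A4)} Either $m\ge2$; or $m=1$, $A$ and $B$ are constant, $AB\notin\R B$, and $\varphi(t)-\varphi(0)\in\R B$ for all $t$.
\medskip

Let $C(t)=[B(t,t)^\top B(t,t)]^{-1}B(t,t)^\top$ and $y_0=C(0)\varphi(0)$. The feedback will hold $CX$ near one of finitely many deterministic curves, and the choice of curve will record the past of $\varphi$. We first put $CX$ in a normal form.

\begin{lemma}\label{normal}
Let {\rm(A3)} hold.

{\rm(i)} $C\Theta=\cI(I+\cN)$, where $\cN$ is a Volterra operator with kernel $O((t-s)^{\beta-1})$ that maps $L^\infty$ into $C[0,T]$. In particular $I+\cN$ has a bounded causal inverse on both spaces.

{\rm(ii)} There is a continuous adapted process $u^0$ such that $X^0=\psi+\Theta u^0$ satisfies $CX^0\equiv y_0$. The process $\chi=(u^0,X^0)$ generates $\F$, and $\chi(0)$ is deterministic.

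{\rm(iii)} For all $M,\eta>0$ there is $\mu>0$ with the following property. If $t\le T$, and if $|e|\le M$ and $|C\Theta e|\le\mu$ on $[0,t]$, then $|\Theta e|+|\cN e|\le\eta$ on $[0,t]$.
\end{lemma}

\begin{proof}
We use the usual reduction of Abel equations \cite{GV}. For $\Lambda\in C^1(\bar\Delta)$ put
$$\tilde\Lambda(t,s)=c_\beta\int_0^1\theta^{\beta-1}(1-\theta)^{-\beta}\Lambda(s+\theta(t-s),s)\,d\theta.$$
Then
\begin{equation}\label{abel}
\int_0^t\frac{\Lambda(t,s)f(s)}{(t-s)^{1-\beta}}\,ds=(\cI g)(t),\qquad g(t)=\Lambda(t,t)f(t)+\int_0^t\partial_t\tilde\Lambda(t,s)f(s)\,ds,
\end{equation}
because convolution with $c_\beta t^{-\beta}$ is injective and turns both sides into $\int_0^t\tilde\Lambda(t,s)f(s)ds$. Take $\Lambda=C(t)B(t,s)$ and $\Lambda=C(t)A(t,s)$. This gives
$$CX=C\varphi+\cI(u+\mathcal V_1u+\mathcal V_2X).$$
Here $\mathcal V_1$ is a Volterra operator with continuous kernel, and $\mathcal V_2$ is the sum of such an operator and multiplication by a continuous matrix. So (i) holds with $\cN=\mathcal V_1+\mathcal V_2\Theta$.

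The function $y=C\varphi-y_0$ vanishes at $0$ and is H\"older of order greater than $\beta$. By the Hardy--Littlewood theorem \cite[\S13]{SKM}, $y=\cI w$, where
$$w(t)=c_\beta\Big[t^{-\beta}y(t)+\beta\int_0^t\frac{y(t)-y(s)}{(t-s)^{1+\beta}}ds\Big]$$
is continuous and $w(0)=0$. Take $u^0=-(I+\cN)^{-1}(w+\mathcal V_2\psi)$. Since \eqref{state} recovers $\varphi$ causally from $\chi$, we obtain (ii).

If (iii) fails, there are functions $e_\nu$, bounded by $M$ and supported in intervals $[0,t_\nu]$, that violate it with $\mu=1/\nu$. We may assume that $t_\nu\to t$ and that $e_\nu\to e$ weakly$^*$. Then $\cI(I+\cN)e=0$ on $[0,t)$ and $e=0$ after $t$, so $e=0$. By \eqref{abel}, $\Theta$ maps $L^\infty$ boundedly into $C^\beta[0,T]$. Hence $\Theta e_\nu$ and $\cN e_\nu$ tend to zero uniformly, a contradiction.
\end{proof}

Put $\cG=\Theta(I+\cN)^{-1}$, so that $C\cG=\cI$. The control $u^0+(I+\cN)^{-1}f$ produces the state $X^0+\cG f$. Let $\Pi=C$ if $m\ge2$, and $\Pi=I$ if $m=1$. In the latter case (A4) gives, with $\tilde A=(I-BC)A$,
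\begin{equation}\label{single}
X^0=\varphi(0)+\cI\tilde AX^0,\qquad\cG f=\cI(\tilde A\cG f+Bf).
\end{equation}
Thus $\Pi X^0$ is deterministic in both cases. The next lemma will let us move curves off one another. It is the only place where two dimensions are needed.

\begin{lemma}\label{separate}
Let {\rm(A3)--(A4)} hold. Let $s<s'$, and let $f$ be a step function on $[0,s']$ with $(\Pi\cG f)(s)\ne0$. There are step functions $p$, supported in $[s,s']$ and arbitrarily small in the supremum norm, such that $\Pi\cG(f+p)$ has no zero in $[s,s']$.
\end{lemma}

\begin{proof}
If $m\ge2$, then $\Pi\cG=\cI$. If $m=1$, then \eqref{single} gives
$$(\cG\mathbf1_{[r,T]})(t)=\sum_{j\ge0}\frac{c_j'}{(j+1)\beta}(t-r)_+^{(j+1)\beta}\tilde A^jB,$$
and $B,\tilde AB$ are independent. In both cases $\Pi\cG$ sends step functions to continuous functions that are smooth off a finite set. Also, for each $t\in(s,s']$, the vectors $(\Pi\cG p)(t)$ with $p$ supported in $[s,s']$ span a space of dimension at least two.

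Choose $s''\in(s,s')$ such that $\Pi\cG f$ has no zero in $[s,s'']$. Small perturbations preserve this property. By compactness there are step functions $p_1,\dots,p_l$ such that, with $p^\theta=\sum\theta_ip_i$, the map $\theta\mapsto(\Pi\cG p^\theta)(t)$ has rank at least two for every $t\in[s'',s']$. Apart from finitely many $t$, the set of $(t,\theta)$ with $\Pi\cG(f+p^\theta)(t)=0$ lies locally in a smooth manifold of dimension $l-1$. At each exceptional $t$ it lies in a proper affine subspace of $\R^l$. Its projection to $\R^l$ is therefore a null set, and almost every small $\theta$ has the required property.
\end{proof}

\begin{theorem}\label{dense}
Let {\rm(A3)--(A4)} hold. Then the controls $u^\kappa$, with $\kappa\in\sK$ smooth and bounded, are dense in $\sU$.
\end{theorem}

\begin{proof}
Since $\chi$ is continuous and generates $\F$, it suffices to approximate a finite sum
$$u^*(t)=\sum_i\lambda_i(t)\,g_i\big(\chi(r_{i,1}),\dots,\chi(r_{i,n_i})\big).$$
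Here the $g_i$ are bounded and Lipschitz, the $r_{i,l}$ are positive dyadic multiples of $T$, and $\lambda_i$ is continuous and vanishes on $[0,\max_lr_{i,l}]$. Let $M=\sum_i\|\lambda_i\|_\infty\|g_i\|_\infty$, and fix $\e\in(0,1)$.

\emph{Step 1. A finite tree of histories.} Choose a dyadic grid $t_j=jT/N$ containing all the $r_{i,l}$. Take it so fine that, with probability greater than $1-\e$, both $u^*$ and $u^0$ oscillate by less than $\e/2$ on every interval of length $2T/N$. Choose a cubic lattice in $\R^m\times\R^n$ of mesh $\ell\le\e$, so small that moving each sample by at most $\ell$ changes $u^*$ by at most $\e/2$. Translate it so that the variables $\chi(t_j)$ almost surely avoid the faces of the cubes.

By continuity, we can now choose a box $\mathcal Q$ of finitely many cubes, numbers $\eta\in(0,\e/4)$ and $\delta\in(0,T/N)$, and an event $\Omega_0$ of probability greater than $1-2\e$, with the following properties. On $\Omega_0$ the oscillation bounds hold, and for $1\le j<N$ there is $q_j\in\mathcal Q$ such that
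\begin{equation}\label{margin}
\chi(t)\in q_j,\qquad\operatorname{dist}(\chi(t),\partial q_j)\ge4\eta\qquad\text{for }t_j\le t\le s_j:=t_j+\delta.
\end{equation}
Put $s_0=0$ and $s_N=T$. Each cube of $\mathcal Q$ has the form
$$q=\big(b+\ell\,\mathbf l+[0,\ell]^m\big)\times q'',\qquad\mathbf l=(l_1,\dots,l_m)\in\{0,\dots,l_*\}^m,$$
with a fixed $b\in\R^m$. Label the cubes $q''\subset\R^n$ by distinct numbers $p\in[0,1)$, and set $e_q=(l_1+p,\dots,l_m+p)$. These vectors are distinct for distinct $q$.

For a word $\alpha=(q_1,\dots,q_j)$, let $u_\alpha$ be the value of $u^*(t_j)$ when the samples are replaced by the centers of the cubes. Let $c_\alpha$ be the $\R^m$ part of the center of $q_j$. For the empty word take $u_\alpha=0$ and $c_\alpha=u^0(0)$. Then $|u_\alpha|\le M$. On $\Omega_0$, if $\alpha$ is the realized word of length $j$,
\begin{equation}\label{quant}
|u^*(t)-u_\alpha|\le\e,\qquad|u^0(t)-c_\alpha|\le2\e,\qquad t\in[s_j,s_{j+1}].
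\end{equation}

\emph{Step 2. A curve for each history.} For each word $\alpha$ of length $j<N$ we construct a deterministic step function $f_\alpha$ on $[0,s_{j+1}]$. Write
$$v_\alpha=(I+\cN)^{-1}f_\alpha,\qquad\xi_\alpha=y_0+\cI f_\alpha,\qquad\gamma_\alpha=\Pi(X^0+\cG f_\alpha).$$
All three functions are deterministic. We require numbers $d_j,\theta_j>0$ such that:
\begin{itemize}
\item[(a)] $|v_\alpha-u_\alpha+c_\alpha|<\e$ on $[s_j,s_{j+1}]$.
\item[(b)] $|\gamma_\alpha-\gamma_{\alpha'}|\ge d_j$ on $[s_j,s_{j+1}]$, for distinct words of length $j$.
\item[(c)] If $j<N-1$ and $q\in\mathcal Q$, then $f_{\alpha q}=f_\alpha-\theta_je_q\mathbf1_{[t_{j+1},s_{j+1})}$ on $[0,s_{j+1})$. On this interval,
$$|v_{\alpha q}-v_\alpha|\le\eta,\qquad|\cG f_{\alpha q}-\cG f_\alpha|\le\eta,\qquad|\gamma_{\alpha q}-\gamma_\alpha|\le d_j/8.$$
\end{itemize}
Suppose that the functions of level $j$ are known on $[0,s_j)$, and that the points $\gamma_\alpha(s_j)$ are distinct. This is trivial for $j=0$. Continue $v_\alpha$ by the constant $u_\alpha-c_\alpha$. Then $(I+\cN)v_\alpha$ is continuous on $[s_j,s_{j+1}]$, and a close uniform approximation of it by a step function gives (a), with $\e/2$ in place of $\e$. Apply Lemma \ref{separate} to $f_\alpha-f_{\alpha'}$, one pair at a time. Each perturbation can be taken so small that (a) and the separations already obtained persist. This gives (b).

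Now define the next level on $[0,s_{j+1})$ by (c), with $\theta_j$ small enough for the three inequalities. At time $s_{j+1}$, words with different parents have different $\gamma$, by (b) and (c). Words with the same parent have different $\xi$, because the $e_q$ are distinct, and hence different $\gamma$. The induction can therefore continue.

On $\Omega_0$, let $f$ be the function of the realized word $(q_1,\dots,q_{N-1})$, and put
$$\hat u=u^0+(I+\cN)^{-1}f,\qquad\hat X=X^0+\cG f.$$
If $\alpha$ is the prefix of length $j$, then \eqref{quant}, (a) and (c) give
\begin{equation}\label{near}
|\hat u-u_\alpha|\le3\e+\eta\le4\e-3\eta\qquad\text{on }[s_j,s_{j+1}).
\end{equation}

\emph{Step 3. The feedback.} Let $\mu>0$, to be fixed in Step 4. Let $S:\R\to[0,1]$ equal $1$ on $(-\infty,-\mu/2]$, equal $0$ on $[\mu/2,\infty)$, and be affine in between. Consider $t\in[s_j,s_{j+1})$, a word $\alpha$ of length $j$, and a point $x$ with $|\Pi x-\gamma_\alpha(t)|\le d_j/4$. Put $y=C(t)x-\xi_\alpha(t)$. If $t<t_{j+1}$, use the relay
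\begin{equation}\label{relay}
\kappa_i(t,x)=u_{\alpha,i}+4\e\big(2S(y_i)-1\big),\qquad1\le i\le m.
\end{equation}
If $t\ge t_{j+1}$, suppose also that $x-(\cG f_\alpha)(t)$ lies in one of the cubes $q''$, at distance at least $\eta$ from its boundary. Let $p$ be the label of that cube. Define $\kappa_i(t,x)$ as the point of $[u_{\alpha,i}-4\e,u_{\alpha,i}+4\e]$ nearest to
\begin{equation}\label{split}
v_{\alpha,i}(t)+b_i+\ell\sum_{l=0}^{l_*}S\Big(y_i+\theta_j(l+p)\frac{(t-t_{j+1})^\beta}\beta\Big).
\end{equation}
This is a relay cut into small relays that move apart. The state will follow the one whose range contains the value of $\hat u_i$.

For each $t$ we have defined $\kappa(t,\cdot)$ on finitely many sets, and their mutual distances are bounded below uniformly in $t$. Multiply the formulas by Lipschitz cutoffs of these sets with disjoint supports, and add them. The result is a map $\kappa\in\sK$ with $|\kappa|\le M+4$, continuous except at finitely many times.

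We claim that there is $\eta'\in(0,\eta]$, independent of $\mu$, with the following property. On $\Omega_0$, if $t<T$, $|x-\hat X(t)|\le\eta'$ and $z=C(t)(x-\hat X(t))$, then
\begin{equation}\label{key}
|\kappa(t,x)-u^*(t)|\le5\e,\qquad
\begin{cases}\kappa_i(t,x)\le\hat u_i(t)-3\eta&\text{if }z_i\ge\mu/2,\\
\kappa_i(t,x)\ge\hat u_i(t)+3\eta&\text{if }z_i\le-\mu/2.\end{cases}
\end{equation}
Indeed, for small $\eta'$, (c) and \eqref{margin} show that $x$ lies in the set of the realized word $\alpha$. When $t\ge t_{j+1}$, they also show that $p$ is the label belonging to $q_{j+1}$. The first inequality then follows from \eqref{quant}. If $t<t_{j+1}$, then $z=y$, and the other two follow from \eqref{near} and \eqref{relay}.

If $t\ge t_{j+1}$, let $\mathbf l$ be the index of $q_{j+1}$. The argument of $S$ in \eqref{split} is nondecreasing in $l$, and it equals $z_i$ for $l=l_i$. So the sum is at most $l_i$ if $z_i\ge\mu/2$, and at least $l_i+1$ if $z_i\le-\mu/2$. On the other hand, \eqref{margin} and (c) give
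$$\ell l_i+3\eta\le\hat u_i(t)-v_{\alpha,i}(t)-b_i\le\ell(l_i+1)-3\eta.$$
Thus the quantity \eqref{split} satisfies the last two inequalities of \eqref{key}. By \eqref{near}, truncation preserves them. The claim is proved.

\emph{Step 4. The closed loop follows the curves.} Take $\mu$ from Lemma \ref{normal}(iii), for the bounds $2M+8$ and $\eta'$. Fix a path in $\Omega_0$, and put $e=u^\kappa-\hat u$. Then $|e|\le2M+8$ and
$$X^\kappa-\hat X=\Theta e,\qquad Z:=C\Theta e=\cI(e+\cN e).$$
Suppose that $|Z|$ reaches $\mu$, for the first time at $t$. The two signs are treated alike, so let $Z_i(t)=\mu$. On $[0,t]$ we have $|X^\kappa-\hat X|\le\eta'$ and $|\cN e|\le\eta$. By \eqref{key}, $e_i+(\cN e)_i\le-2\eta$ on a left neighborhood of $t$. This contradicts Lemma \ref{max}(i).

Hence $|Z|<\mu$ on $[0,T]$, and \eqref{key} gives $|u^\kappa-u^*|\le5\e$ on $[0,T)\times\Omega_0$. Therefore
$$\E\int_0^T|u^\kappa-u^*|^2dt\le T\big(25\e^2+2\e(2M+4)^2\big).$$
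Finally, mollify $\kappa$ in $(t,x)$. The mollified maps have the same bound and Lipschitz constant, and they converge to $\kappa$ except at finitely many times. By \eqref{stab}, their controls converge to $u^\kappa$. Since $M$ does not depend on $\e$, the proof is complete.
\end{proof}

\section{Closedness under Rough Noise.}

We now show that no such approximation is possible when the noise is at least as rough as the kernel. Besides (A2), we treat the following nondegenerate case, in which $A$ and $B$ are only bounded and measurable.

\medskip
{\bf(A5)} $\F$ is generated by a Brownian motion $W$, and $\varphi(t)=\varphi_0(t)+\int_0^tk(t,r)dW(r)$ with $\varphi_0,k$ deterministic. There is $c>0$ such that $k(t,r)k(t,r)^\top\ge c(t-r)^{2\beta-1}I$ on $\Delta$.
\medskip

The next estimate bounds the unpredictable part of the drift, summed over all time scales. It has no logarithmic loss, which allows us to include $H=\beta$.

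\begin{lemma}\label{hardy}
Let $\F$ be a Brownian filtration, let $\gamma>0$, and let $\Lambda$ be a deterministic kernel with $|\Lambda(t,s)|\le(t-s)^{\gamma-1}$. For $z\in L^2_\F$ put $Y(t)=\int_0^t\Lambda(t,s)z(s)ds$. Then
$$\int_0^T\!\!\int_0^t\frac{\E|Y(t)-\E_\sigma Y(t)|^2}{(t-\sigma)^{1+2\gamma}}\,d\sigma\,dt\le K_\gamma\,\E\int_0^T|z(s)|^2ds.$$
\end{lemma}

\begin{proof}
Write $z(s)=\E z(s)+\int_0^s\zeta(s,r)dW(r)$. For a.e.\ $t$,
$$Y(t)-\E_\sigma Y(t)=\int_\sigma^t\!\int_r^t\Lambda(t,s)\zeta(s,r)\,ds\,dW(r).$$
Use It\^o's isometry and integrate first over $\sigma\in(0,r)$. The left side of the inequality is then at most
$$\frac1{2\gamma}\E\int_0^T\!\!\int_r^T\Big(\int_0^1(1-\theta)^{\gamma-1}\big|\zeta(r+\theta(t-r),r)\big|\,d\theta\Big)^2dt\,dr.$$
By Minkowski's inequality, the $L^2(r,T)$ norm of the inner integral is at most
$$\|\zeta(\cdot,r)\|_{L^2(r,T)}\int_0^1(1-\theta)^{\gamma-1}\theta^{-1/2}d\theta.$$
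Since $\E\int_0^T\|\zeta(\cdot,r)\|_{L^2(r,T)}^2dr\le\E\int_0^T|z|^2$, the lemma follows.
\end{proof}

\begin{theorem}\label{closed}
Suppose that {\rm(A5)} holds, or that {\rm(A2)} holds with $H\le\beta$. Then $\sM$ is closed in $\sU$.
\end{theorem}

\begin{proof}
\emph{Step 1. A common form of the two cases.} Subtracting a fixed deterministic function from the state does not change $\sM$. Under (A2) we subtract $\E\psi$, regard the state as $V$-valued, and use an orthonormal basis adapted to the $\pi_j$. Under (A5) we subtract $\varphi_0$. In both cases
$$X(t)=\int_0^tk(t,r)\,dW(r)+Y(t),\qquad Y(t)=\int_0^t\Lambda(t,s)z(s)\,ds,$$
where $z\in L^2_\F$ depends continuously on $u$. Moreover there are exponents $\beta_i>0$ and constants $c,\tau_0>0$ such that the rows $\Lambda_i$ of $\Lambda$ and the kernel $k$ satisfy
\begin{equation}\label{lnd}
|\Lambda_i(t,s)|\le K(t-s)^{\beta_i-1},\qquad\int_{t-\tau}^{t-\tau/2}k(t,r)k(t,r)^\top dr\ge c\operatorname{diag}(\tau^{2\beta_i})\quad(0<\tau\le t\wedge\tau_0).
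\end{equation}
Under (A5), take $z=(X,u)$ and $\beta_i=\beta$. Under (A2), take $z=u$ and $\Lambda=\Psi$, with $\beta_i=(j+1)\beta$ on $\ran\pi_j$. The first bound then follows from \eqref{flag}. Also $\sum_j\tau^{-a-j\beta}\pi_jk(\tau\rho)\to k_*(\rho)$ uniformly on $[\frac12,1]$ as $\tau\to0$. By \eqref{gram}, the integral in \eqref{lnd} is at least $c\sum_j\tau^{2H+2j\beta}\pi_j$ for small $\tau$. Since $H\le\beta$, the second bound follows.

For $0<\tau\le t/2$, define
$$\cE_z(t,\tau)=\sum_i\int_{t-2\tau}^t\frac{\E|Y_i(t)-\E_\sigma Y_i(t)|^2}{(t-\sigma)^{1+2\beta_i}}\,d\sigma.$$
Its square root is a seminorm in $z$. By Lemma \ref{hardy},
\begin{equation}\label{energy}
\int_0^T\cE_z(t,t/2)\,dt\le K\|z\|^2_{L^2_\F}.
\end{equation}

\emph{Step 2. Comparison with a Gaussian convolution.} Fix $t$ with $Y(t)\in L^2(\Omega)$, and let $\tau\le\tau_0\wedge(t/2)$. Put $G=\int_{t-\tau}^tk(t,r)dW(r)$. We claim that for every $\cF_{t-\tau}$-measurable vector $\zeta$ and every Borel $F$ with values in $[0,1]$,
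\begin{equation}\label{tv}
\big|\E F(\zeta,X(t))-\E F(\zeta,\E_{t-\tau}X(t)+G)\big|\le K\cE_z(t,\tau)^{1/2}.
\end{equation}
Let $\sigma_j=t-2^{-j}\tau$ and $G_j=\int_{\sigma_j}^{\sigma_{j+1}}k(t,r)dW(r)$, and let $S_j$ be the covariance of $G_j$. Put $M_0=0$, and $M_j=\E_{\sigma_j}Y(t)-\E_{\sigma_{j-1}}Y(t)$ for $j\ge1$. Then, with convergence in $L^2(\Omega)$,
$$X(t)=\E_{t-\tau}X(t)+\sum_{j\ge0}(G_j+M_j),\qquad G=\sum_{j\ge0}G_j.$$
For $\sigma\le\sigma_{j-1}$ we have $\E|M_{j,i}|^2\le\E|Y_i(t)-\E_\sigma Y_i(t)|^2$. Average this over $\sigma\in[\sigma_{j-2},\sigma_{j-1}]$ and use \eqref{lnd}. We obtain
\begin{equation}\label{entropy}
\sum_{j\ge1}\E\langle S_j^{-1}M_j,M_j\rangle\le K\cE_z(t,\tau).
\end{equation}
The vector $M_j$ is $\cF_{\sigma_j}$-measurable, while $G_j$ is independent of $\cF_{\sigma_j}$. Hence
$$\frac{d\mathbb Q_l}{d\mathbb P}=\prod_{j=1}^l\exp\Big(-\langle S_j^{-1}M_j,G_j\rangle-\frac12\langle S_j^{-1}M_j,M_j\rangle\Big)$$
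defines a probability that agrees with $\mathbb P$ on $\cF_{t-\tau}$. Under $\mathbb Q_l$, the vectors $G_j+M_j$, $0\le j\le l$, are independent centered Gaussians with covariances $S_j$, and they are independent of $\cF_{t-\tau}$. The relative entropy $\E\log(d\mathbb P/d\mathbb Q_l)$ is at most half the sum in \eqref{entropy}. Pinsker's inequality therefore gives \eqref{tv} with both series truncated at $l$. Let $l\to\infty$, first for continuous $F$. The resulting bound is a bound on total variation distance, so it holds for Borel $F$ as well.

\emph{Step 3. Passage to the limit.} Let $u_\nu=\kappa_\nu(\cdot,X_\nu)\in\sM$ converge to $u$, and let $X$ be the state of $u$. By \eqref{energy}, we may pass to a subsequence such that, for a.e.\ $t$,
$$u_\nu(t)\to u(t)\ \text{ and }\ X_\nu(t)\to X(t)\ \text{ in }L^2(\Omega),\qquad\cE_{z_\nu-z}(t,t/2)\to0,\qquad\cE_z(t,t/2)<\infty.$$
Fix such a $t$ at which all the feedback relations hold, and fix a small $\tau$. Let $\zeta=\E_{t-\tau}u(t)$. The vector $G$ is a nondegenerate Gaussian independent of $\cF_{t-\tau}$. So the law of $(\zeta,\E_{t-\tau}X_\nu(t)+G)$ converges in total variation to that of $(\zeta,\E_{t-\tau}X(t)+G)$. Apply \eqref{tv} to $X_\nu$ and to $X$, with $F(\zeta,x)=1\wedge|\zeta-\kappa_\nu(t,x)|$. This yields
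$$\limsup_{\nu\to\infty}\E\big[1\wedge|u(t)-\kappa_\nu(t,X(t))|\big]\le2\E|u(t)-\E_{t-\tau}u(t)|+K\cE_z(t,\tau)^{1/2}.$$
The right side tends to zero with $\tau$. Thus $\kappa_\nu(\cdot,X)\to u$ in measure, and almost everywhere along a further subsequence. Let $\kappa$ be the limit of that subsequence of the $\kappa_\nu$ where it exists, and zero elsewhere. Then $\kappa$ is Borel and $u=\kappa(\cdot,X)$.
\end{proof}

\section{The Case of Rank One and the Threshold.}

It remains to consider a scalar input with $AB\in\R B$. Two closed loop trajectories then differ by a multiple of $B$, and they receive the same control whenever they meet. The next lemma shows that one consequence of this fact survives $L^2$ limits, however large the Lipschitz constants become.

\begin{lemma}\label{cross}
Let $g,p\in C[0,T]$, and let $p_\nu\in L^\infty(0,T)$ converge to $p$ in $L^2$. Put $Z=\cI(g+p)$ and $Z_\nu=\cI(g+p_\nu)$, and suppose that $|p_\nu|\le K_\nu|Z_\nu|$ for some constants $K_\nu$. If $Z(t_1)<0$ and $p>0$ on $[t_1,t_2]$, then $Z(t_2)\le0$.
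\end{lemma}

\begin{proof}
Note that $t_1>0$. Let $p\ge3\eta>0$ on $[t_1,t_2]$. The weight $c_\beta y^{\beta-1}/(1+y)$ in Lemma \ref{max}(ii) is a decreasing probability density on $(0,\infty)$. By uniform continuity, there is $\delta>0$ such that
$$P_\sigma(g+p)(s)\ge g(s)+2\eta\qquad\text{for }t_1\le\sigma<s\le(\sigma+\delta)\wedge t_2.$$
Let $f^*(\sigma)=\sup_{0<\tau\le\sigma}\tau^{-1}\int_{\sigma-\tau}^\sigma|f|$. Since the weights are decreasing, $|P_\sigma f|\le f^*(\sigma)$ and $|(\cI f)(\sigma)|\le Kf^*(\sigma)$. By the maximal inequality, we may assume that $(p_\nu-p)^*\to0$ on a set $E$ of full measure. Then $Z_\nu\to Z$ on $E$.

Let $\sigma\in E\cap[t_1,t_2)$, and suppose that $Z_\nu(\sigma)<0$ for all large $\nu$. We claim that $Z_\nu<0$ on $[\sigma,(\sigma+\delta)\wedge t_2]$ for all large $\nu$. On this interval $P_\sigma(g+p_\nu)\ge g+\eta$ for large $\nu$. If $t$ were the first zero of $Z_\nu$ there, the bound $|p_\nu|\le K_\nu|Z_\nu|$ would make $g+p_\nu-P_\sigma(g+p_\nu)$ negative just before $t$. Apply Lemma \ref{max}(ii), and then Lemma \ref{max}(i) with the origin moved to $\sigma$. We get $Z_\nu(t)<\max_{[\sigma,t]}Z_\nu=0$, which is impossible.

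Start at a point of $E$ just after $t_1$ at which $Z<0$, and apply the claim finitely many times. It follows that $Z\le0$ a.e.\ from that point to $t_2$. Since $Z$ is continuous, $Z(t_2)\le0$.
\end{proof}

\begin{theorem}\label{rankone}
Let {\rm(A2)} hold with $m=d=1$ and $AB=\lambda B$. Then $J_0>\bar J$ for every $H\in(0,1)$.
\end{theorem}

\begin{proof}
The vector $\Sigma$ is a nonzero multiple of $B$. The factor only rescales the shifts used below, so we write the proof for $\Sigma=B$. Suppose that $u^{\kappa_\nu}\to\bar u$ in $\sU$. Along a subsequence, the convergence holds almost surely in $L^2(0,T)$.

Let $L$ be small and let $f\in C_c^\infty(T-2L,T)$. Replace $W$ by $W+\int_0^\cdot f$. The free term changes by $B\phi$, where $\phi(t)=\int_0^t(t-r)^af(r)dr$. This function is smooth and vanishes near $0$, so $\phi=\cI g$ with $g$ continuous. By \eqref{opt}, the optimal control and state change by the continuous functions
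$$v(t)=\int_0^th(t,r)f(r)\,dr,\qquad BZ(t)=\int_0^tx(t,r)f(r)\,dr,$$
and $Z=\phi+\cI(\lambda Z+v)$. By the Cameron--Martin theorem, the almost sure convergence also holds for the shifted path. Fix a path for which both convergences hold. The differences $v_\nu$ and $BZ_\nu$ of the two closed loop controls and states satisfy
$$Z_\nu=\cI(g+\lambda Z_\nu+v_\nu),\qquad|v_\nu|\le K_\nu|Z_\nu|,\qquad(v_\nu,Z_\nu)\to(v,Z)\ \text{ in }L^2.$$
It follows that there is no interval $[t_1,t_2]$ with
\begin{equation}\label{forbid}
Z(t_1)<0<Z(t_2),\qquad v>0\ \text{ on }[t_1,t_2].
\end{equation}
Indeed, such an interval contains one with the same properties on which $|Z|$ is so small that $\lambda Z+v>0$. This contradicts Lemma \ref{cross}. We finish by finding $f$ for which \eqref{forbid} holds.

\emph{Case $a\ne0$.} Let $f(r)=f_0((T-L-r)/L)$ with $f_0\in C_c^\infty(\frac12,1)$. In the variables \eqref{scale}, formula \eqref{first} shows that, as $L\to0$, uniformly for $\theta$ near $0$,
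$$L^{-a-1}Z\to Z_0(\theta)=\int(\theta+\rho)^af_0(\rho)\,d\rho,\qquad L^{-a-1-\beta}v\to v_0(\theta)=\int\sh_1(\theta,\rho)f_0(\rho)\,d\rho.$$
By \eqref{F}, the functions $\rho^a$, $a\rho^{a-1}$ and $\sh_1(0,\rho)=-DB\,F_{\beta,a+1}(\rho)$ are linearly independent on $(\frac12,1)$. So we can choose $f_0$ with $Z_0(0)=0$, $Z_0'(0)>0$ and $v_0(0)>0$. Then \eqref{forbid} holds for small $L$.

\emph{Case $a=0$.} Fix a small $L$, and let $t_0=T-L$. By Theorem \ref{nonmarkov}, some $f\in C_c^\infty(t_0-L,t_0)$ gives $Z(t_0)=0$ and $v(t_0)>0$. The function $Z$ is the image under $\cI$ of a continuous function. Approximating that function uniformly by polynomials shows that $Z(t_0+\tau)=o(\tau^\beta)$ as $\tau\to0^+$.

Choose $f_1\in C_c^\infty(0,2)$ with $\int_0^1f_1=-1$ and $\int_0^2f_1=1$, and add $\tau^{\beta-1}f_1((\cdot-t_0)/\tau)$ to $f$. The kernels $x$ and $h$ are bounded for $r\ge T-2L$. Hence $Z$ and $v$ change by $O(\tau^\beta)$, and they do not change before $t_0$. The equation $Z=\phi+\cI(\lambda Z+v)$ now shows that the new function $Z$ satisfies
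$$Z(t_0+\tau)=-\tau^\beta+o(\tau^\beta),\qquad Z(t_0+2\tau)=\tau^\beta+o(\tau^\beta).$$
So \eqref{forbid} holds for small $\tau$. In both cases we have a contradiction, and \eqref{closure} gives $J_0>\bar J$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $0<\beta<1$, let {\rm(A2)} hold, and assume that $d=1$ if $m=1$. For every $x_0$ and all positive definite $Q,R$, we have $J_0=\bar J$ if and only if $H>\beta$ and $\rank(B,AB)\ge2$. More precisely:

{\rm(i)} If $H\le\beta$, then $\sM$ is closed and $\inf_{\sM}J>\bar J$.

{\rm(ii)} If $H>\beta$ and $\rank(B,AB)\ge2$, then the controls generated by smooth bounded current state feedbacks are dense in $\sU$.

{\rm(iii)} If $\rank(B,AB)=1$, then $J_0>\bar J$.

In all cases no control in $\sM$ is optimal for Problem {\rm(P)}, and the infimum over affine current state feedbacks exceeds $\bar J$.
\end{theorem}

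\begin{proof}
Part (i) follows from Theorems \ref{nonmarkov} and \ref{closed}, together with \eqref{closure}.

For (ii), the process \eqref{noise} has H\"older paths of every order less than $H$. It generates the filtration of $W$, because $\Sigma$ is injective and $\int_0^t(\varphi-x_0)$ is a constant multiple of the fractional integral of $\Sigma W$ of order $H+\frac12$. Thus (A3) holds. The rank condition and the assumption on $d$ give (A4), so Theorem \ref{dense} applies.

In (iii) we have $m=1$ and $AB\in\R B$, so Theorem \ref{rankone} applies. The last sentence is contained in Theorem \ref{nonmarkov} and Corollary \ref{affine}.
\end{proof}

\section{Concluding Remarks.}

In the setting of Theorem \ref{main}, the optimal control always needs memory. Whether the optimal value needs memory depends only on the sign of $H-\beta$ and on $\rank(B,AB)$. Theorem \ref{dense} does not involve the cost. Under its hypotheses, current state feedbacks therefore approach the infimum of every continuous functional on $\sU$. This includes the cross and linear terms of \cite{HLY}, and their terminal cost when $\beta>\frac12$ and $\varphi(T)$ is square integrable. For $C^1$ coefficients with $m\ge2$ and $B(t,t)$ injective, and for the noise \eqref{noise} with $\Sigma$ invertible, Theorems \ref{dense} and \ref{closed} give the same threshold: $\sM$ is dense if $H>\beta$ and closed if $H\le\beta$.

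The feedbacks of Section 4 use high gains and fine measurements of the state, and we give no bound on their size in terms of the accuracy. We have also not decided the case of a single input with $H>\beta$ and noise in unactuated directions. There the construction holds only one coordinate on a known curve, and Lemma \ref{separate} is not available.

\end{document}
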